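# Pre-Screening and the Cost of Equilibrium Multiplicity in a Mean-Field Insurance Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the insurance model of Cohen, He and Liu, a menu of contracts can induce several mean-field equilibria with very different profits. We ask whether this multiplicity costs an optimizing insurer anything. We work in their menu setting, where agents differ only in risk aversion and effort is uncapped. We assume that risk aversion has an atomless distribution supported on an interval and that coverage is bounded away from full. We treat two classes of losses: constant variance, and variance proportional to the mean under a shape condition that includes exponential and power laws. If pre-screening is accurate enough, the suprema of worst- and best-equilibrium profit over finite menus are equal. The proof adds contracts that nobody buys in the intended outcome. Accuracy cannot be dispensed with: for every $\varepsilon>0$ there is an economy with noisy pre-screening in which every menu that can earn more than a fraction $\varepsilon$ of the optimum also has a loss-making equilibrium. Nor can the menu size be bounded. In an explicit family of economies with interdependence parameter $x$, the best guarantee from $K$ contracts tends to the fraction $1-(x/(1+x))^K$ of the optimum.

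**Keywords:** mean-field games, insurance menus, equilibrium multiplicity, latent contracts, pre-screening

**AMS Classification:** 91A16, 91B43, 91B41, 91A65

## 1. Introduction

Cohen, He and Liu [2026] study an insurer facing a continuum of risk-averse agents whose losses depend on their own effort and on the population's mean effort. A contract specifies a premium, a coverage ratio, and a discount based on a noisy pre-screening of effort. The agents' game may have several equilibria. If others protect themselves, insurance is worth little, so an agent stays out and protects herself too. If others insure and relax, she does the same.

That paper evaluates a contract by its worst or its best equilibrium, and finds numerically that the two can differ even in sign. It proves the existence of $\varepsilon$-optimal contracts for each criterion separately. Menus appear later, as a way to screen risk aversion, and are evaluated at their best equilibrium. We ask whether the two criteria still differ *after the insurer has optimized over menus*. The answer turns on the accuracy of pre-screening.

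**Literature review.** The contracts go back to Khalili et al. [2018]. Multiple equilibria under interdependent security appear in Kunreuther and Heal [2003], and Johnson et al. [2011] add market insurance to security games.

Under complementarities, a principal who insists on a unique outcome usually pays for it. Segal [2003] and Winter [2004] use discriminatory offers that leave rents to some agents, and Halac et al. [2024] study worst-equilibrium pricing with privately informed buyers. The cost can be avoided when prices may depend on the participation of others [Dybvig and Spatt, 1983; Weyl, 2010]. Our insurer has neither instrument. Everyone sees the same menu, and an agent's payment depends only on her own loss and signal.

The idea of destroying unwanted equilibria with unused options is due to implementation theory; see Ma et al. [1988]. Unsold, or *latent*, contracts also deter entry in nonexclusive markets [Arnott and Stiglitz, 1991; Attar et al., 2011]. Closest in method is Li [2025], where a principal offers a bilateral menu to one agent in order to induce a unique equilibrium between that agent and an outsider. Here the population is privately informed, so each added contract must be rejected by all types at once. Single crossing for such agents is studied by Jullien et al. [2007].

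**Our contribution.** We work under Assumption 2.1, which fixes the type distribution and the two loss classes, and prove three things.

First, if the pre-screening noise is below an explicit positive bound, multiplicity costs nothing: the worst- and best-equilibrium values over finite menus coincide (Theorem 3.2). This holds for every strength of interdependence, and no contraction condition is needed. The underlying result, Theorem 3.1, confines all equilibria to a neighborhood of a target outcome, which need not be optimal.

Second, we construct economies in which the ratio of the two values equals $1$ for small noise and is arbitrarily close to $0$ for large noise (Theorem 4.1).

Third, in an exponential-loss family we compute the limiting fraction of the optimum that $K$ contracts can guarantee (Theorem 5.1). In that family one contract is asymptotically optimal under the best-equilibrium criterion, yet every additional contract improves the guarantee.

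**Economic implications of the pre-screening mechanism.** Under interdependent risk, choosing a contract is a bet on the effort of others. A large discount is most valuable when others do little, since the agent must then supply more effort herself. Plain coinsurance holds its value better when others do much. A menu can therefore respond to mean effort although no contract mentions it. Pre-screening thus has a use beyond controlling moral hazard: it allows the insurer to post offers that would restore security if it began to collapse.

**Methodological challenges and proof techniques.** To exclude equilibria with too much effort, we consider *all* contracts, with bounded discount, that no type strictly prefers to her target option. Two perturbation arguments show that, when mean effort rises, the best of these never induces more effort than the target does. To exclude equilibria with too little effort, we add one *backstop* contract whose discount nearly repays the cost of effort. We then pass to a finite menu in such a way that the two kinds of added contract are never sold together.

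**Organization.** Section 2 sets up the agents' game. Section 3 treats accurate pre-screening, Section 4 noisy pre-screening, and Section 5 the size of the menu. Section 6 concludes. Full proofs are in the appendix.

## 2. Lower-Level Mean-Field Model of Agents

### 2.1. Contracts and Certainty Equivalents

We use the model of Cohen et al. [2026, Section 5]. Agents share an effort cost $c>0$ and a pre-screening noise level $\sigma\ge0$. Risk aversion $\gamma$ is private, with distribution $\pi$. Given mean effort $m$ and interdependence parameter $x>0$, we call $y=xm$ the *spillover*. An agent with effort $e\ge0$ has a Gaussian loss with mean $\mu(e+y)$ and variance $\lambda(e+y)$.

A contract consists of a premium $p$, a discount coefficient $\alpha$ and a coverage ratio $\beta$. We write $t=1-\beta$ and denote the contract by $k=(p,\alpha,t)$. The outside option is $0=(0,0,1)$. With exponential utility, the certainty-equivalent cost of option $k$ is

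$$
V_k(\gamma,y)=\min_{e\ge0}\Big\{p+(c-\alpha)e+\tfrac12\gamma\alpha^2\sigma^2+t\mu(e+y)+\tfrac12\gamma t^2\lambda(e+y)\Big\}.
$$

**Assumption 2.1.**

- (A1) $\pi$ is atomless and its support is $\Gamma=[\gamma_{\min},\gamma_{\max}]\subset(0,\infty)$.
- (A2) Admissible contracts have $p\ge0$, $0\le\alpha<c$ and $0\le\beta<\beta_{\max}$, where $\beta_{\max}\in(0,1)$. We put $t_0=1-\beta_{\max}$.
- (A3) $\mu\in C^3[0,\infty)$ satisfies $\mu>0$, $\mu'<0$ and $\mu''>0$, and one of the following holds:
  - (T1) $\lambda$ is a positive constant;
  - (T2) $\lambda=\kappa\mu$ with $\kappa>0$, and $\mu/|\mu'|$ is concave.

**Remark 2.1.** Under (T1), effort shifts the loss. Under (T2), it reduces mean and variance in proportion, as when it lowers the frequency of attacks. Class (T2) contains $\mu(z)=\mu_0e^{-az}$ and $\mu(z)=\mu_0(1+z)^{-a}$ for all $a>0$. The condition $\alpha<c$ keeps optimal effort finite. As in the menu section of Cohen et al., effort has no cap, and the backstop contract uses this.

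Put $A=-\mu'$ and $G=1+\gamma\kappa t/2$, with $G=1$ under (T1). The optimal effort $e_k(\gamma,y)$ is unique. It is nonincreasing in $y$ and nondecreasing in $\gamma$, $\alpha$ and $t$. The protection level $z_k=e_k+y$ solves $tGA(z_k)=c-\alpha$ whenever $e_k>0$. By the envelope theorem, $V_k$ is jointly $C^1$, and

$$
\begin{aligned}
-\partial_yV_k&=u_k:=tGA(z_k)=\min\{c-\alpha,\ tGA(y)\},\\
2\,\partial_\gamma V_k&=v_k:=\alpha^2\sigma^2+t^2\lambda(z_k),\\
\partial_tV_k&=D_k:=\mu(z_k)+\gamma t\lambda(z_k),\\
\partial_\alpha V_k&=\gamma\alpha\sigma^2-e_k .
\end{aligned}\tag{2.1}
$$

Here $v_k$ is the variance borne by the agent, and $0<u_k\le c$. As a minimum of affine functions, $V_k$ is concave in $\gamma$. The insurer's expected profit from this agent is

$$
\Pi_k=p-\alpha e_k-\beta\mu(z_k)=V_k-ce_k-\mu(z_k)-\tfrac12\gamma v_k.\tag{2.2}
$$

### 2.2. Mean-Field Nash Equilibrium

A *menu* $\mathscr C$ is a finite set of admissible contracts. We write $\mathscr C_0=\mathscr C\cup\{0\}$.

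**Definition 2.1.** An *equilibrium* $M=(m,q)$ of $\mathscr C$ consists of $m\ge0$ and measurable choice probabilities $(q^k(\gamma))_{k\in\mathscr C_0}$, supported on the minimizers of $V_k(\gamma,xm)$, such that

$$
m=\int\sum_kq^k(\gamma)\,e_k(\gamma,xm)\,d\pi(\gamma).
$$

We write $\mathbb E_M$ for expectation over types and choices. The insurer's profit is $J(M)=\mathbb E_M\Pi_k$.

Let $\Phi_+(m)$ and $\Phi_-(m)$ be the integrals of the largest and smallest efforts among optimal options at spillover $xm$.

**Lemma 2.1.** *Every menu has an equilibrium whose mean effort $\hat m$ satisfies $\Phi_+(m)<m$ for all $m>\hat m$.*

*Proof.* The functions $\Phi_+$ and $\Phi_-$ are bounded, and are respectively upper and lower semicontinuous. Hence $\hat m=\sup\{m:\Phi_+(m)\ge m\}$ satisfies $\Phi_-(\hat m)\le\hat m\le\Phi_+(\hat m)$. A mixture of the two extreme selections is an equilibrium. ∎

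## 3. Upper-Level Insurer's Problem with Accurate Pre-Screening

Let $\mathcal J^{\rm worst}(\mathscr C)$ and $\mathcal J^{\rm best}(\mathscr C)$ be the infimum and supremum of $J$ over the equilibria of $\mathscr C$. Define

$$
\mathcal V^{\rm worst}=\sup_{\mathscr C}\mathcal J^{\rm worst}(\mathscr C),\qquad
\mathcal V^{\rm best}=\sup_{\mathscr C}\mathcal J^{\rm best}(\mathscr C).
$$

A prohibitively priced contract earns zero, so $0\le\mathcal V^{\rm worst}\le\mathcal V^{\rm best}$. The constant $\sigma_0>0$ below is specified in (A.1)–(A.2). It depends only on $\mu,\lambda,c,x,\gamma_{\max}$ and $\beta_{\max}$.

### 3.1. Protecting a Given Equilibrium

**Theorem 3.1.** *Let Assumption 2.1 hold and $\sigma\le\sigma_0$. Let $M^*$ be an equilibrium of $\mathscr C$ with mean effort $m^*$ and $J(M^*)\ge0$. Suppose that at $m^*$ almost every type has a unique optimal option, with effort $e^*(\gamma)$, and that the outside option is optimal for at least one type. Then for every $\varepsilon>0$ there is a menu $\mathscr C'\supset\mathscr C$ such that:*

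1. *at $m^*$, every type strictly rejects every added contract, so $M^*$ remains an equilibrium;*
2. *every equilibrium $M$ of $\mathscr C'$ satisfies $\mathbb E_M|e-e^*(\gamma)|<\varepsilon$ and $|J(M)-J(M^*)|<\varepsilon$.*

*Sketch of the proof.* We add a fine net of the contracts that no type strictly wants at $m^*$, each with a small surcharge. If mean effort exceeds $m^*$, agents then choose essentially no more than their target effort, so the excess cannot be sustained. If mean effort falls short of $m^*$, a positive mass of agents takes the backstop and supplies more than the shortfall. The full proof is in Appendices A.1–A.3. ∎

### 3.2. Worst- and Best-Equilibrium Values

**Theorem 3.2.** *Under Assumption 2.1, if $\sigma\le\sigma_0$, then*

$$
\mathcal V^{\rm worst}=\mathcal V^{\rm best}.
$$

*Sketch of the proof.* A profitable equilibrium may rely on indifferent agents mixing in the right proportions. Small changes in coverage and premiums replace this mixing by strict sorting. We then apply the construction of Theorem 3.1, in a form that tolerates a small error in the fixed-point condition. See Appendix A.4. ∎

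**Remark 3.1.** We do not claim that the suprema are attained, or that $\mathscr C'$ has exactly one equilibrium. Other equilibria may exist, and added contracts may be sold in them, but their efforts and profits are close to those of the target.

## 4. Noisy Pre-Screening

With a noisy signal, a large discount exposes the agent to too much risk, and no one accepts the backstop. The next result shows that no other menu can do its job in general.

**Theorem 4.1.** *Fix $x>0$ and $\beta_{\max},\varepsilon\in(0,1)$. Let $c=1$ and let $\pi$ be uniform on $[1,2]$. There exist $\mu,\lambda$ satisfying (A3) with (T1), and $\sigma_1<\infty$, such that for all $\sigma\ge\sigma_1$ we have $\mathcal V^{\rm best}>0$ and*

$$
\mathcal J^{\rm best}(\mathscr C)>\varepsilon\,\mathcal V^{\rm best}\quad\Longrightarrow\quad\mathcal J^{\rm worst}(\mathscr C)<0
$$

*for every menu $\mathscr C$.*

In this economy, $\mathcal V^{\rm worst}/\mathcal V^{\rm best}$ therefore equals $1$ for $\sigma\le\sigma_0$ and is at most $\varepsilon$ for $\sigma\ge\sigma_1$.

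*Sketch of the proof.* We make effort barely worthwhile, so that any substantial coverage removes it. Such coverage is profitable only while enough other agents supply protection. If it is sold at all, then in the absence of that protection everyone insures and exerts no effort, and the insurer loses money. See Appendix A.5. ∎

## 5. Size of the Contract Menu

Let $\mathcal V_K^{\rm worst}$ and $\mathcal V_K^{\rm best}$ be the values over menus with at most $K$ contracts. For $L>0$, consider the economy

$$
c=1,\quad\sigma=0,\quad\pi=\mathrm{Unif}[1,2],\quad\mu(z)=e^{-z},\quad\lambda=2e^{L}\mu,\quad\beta_{\max}=1-e^{-L}.\tag{5.1}
$$

Theorem 3.2 applies to it for every $L$.

**Theorem 5.1.** *Fix $x>0$ and $K\ge1$. In the economy (5.1), as $L\to\infty$,*

$$
\frac{\mathcal V_1^{\rm best}}{\mathcal V^{\rm best}}\to1,\qquad
\frac{\mathcal V_K^{\rm worst}}{\mathcal V^{\rm best}}\to1-\Big(\frac{x}{1+x}\Big)^K .
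$$

*Sketch of the proof.* Put $\rho=x/(1+x)$. If all agents aim at protection $z$, the spillover is $\rho z$. A contract that aims at $\rho z$ can then attract them at almost no rent, which lowers the spillover to $\rho^2z$, and so on. For the converse, each contract can hold effort down without conceding rent only on a range of spillovers of the form $[\rho z,z]$. See Appendix A.6. ∎

**Remark 5.1.** Cohen et al. find numerically that a third contract adds little as a screening device. As a coordination device it can add much more. At $x=1$, the limiting guarantees from one, two and three contracts are $1/2$, $3/4$ and $7/8$ of the optimum.

## 6. Conclusions and Future Outlook

Under Assumption 2.1, accurate pre-screening lets an insurer with an unrestricted finite menu plan as if it could select the equilibrium. Noisy pre-screening, or a bound on the menu size, can each destroy this conclusion.

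We have not determined the exact noise level at which the two values separate. It also remains open whether Theorem 3.2 holds for general convex $\mu$ and $\lambda$, under a cap on effort, or when $c$ and $\sigma$ are private.

## Appendix A

### A.1. The Noise Bound and Two Lemmas

Put $P=\mu(0)+\gamma_{\max}\lambda(0)/2$ and $Y=xP/c$. Every optimal option has $0\le V_k\le V_0\le P$. By (2.2), every equilibrium satisfies $J\le P-cm$. Hence $J\ge0$ implies $y\le Y$.

Under (T2), set $b=A/\mu$, $\chi=\mu\mu''/A^2$ and $\bar G=1+\gamma_{\max}\kappa/2$. The function $1/b$ is positive and concave on $[0,\infty)$, hence nondecreasing, and its derivative is $\chi-1$. Thus $b$ and $\chi$ are nonincreasing, $\chi\ge1$, and $\mu''=\chi bA$.

Let $\bar e=1$ under (T1) and $\bar e=1/(4\bar G^2\chi(0)b(0))$ under (T2). Fix $\sigma_0>0$ such that

$$
\gamma_{\max}c\,\sigma_0^2<\bar e,\qquad 4\gamma_{\max}c^2\sigma_0^2<t_0\bar e^{\,2}\min_{[0,Y+\bar e]}\mu'',\tag{A.1}
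$$

and

$$
c^2\sigma_0^2\le4t_0^2\lambda\ \text{ under (T1)},\qquad
2c\sigma_0^2\,\bar G(2\bar G+1)\chi(0)b(0)\le\kappa t_0\ \text{ under (T2)}.\tag{A.2}
$$

In Appendices A.1–A.4 we assume $\sigma\le\sigma_0$. Auxiliary contracts may have $t=t_0$, but all contracts finally offered are admissible.

**Lemma A.1.** *Fix a spillover $y$, which we omit from the notation.*

*(a) For each option, $D$ is continuous and piecewise $C^1$ in $\gamma$, and $\partial_\gamma D$ lies between two positive constants. For fixed $\alpha$ and $\gamma$, the variance $v$ is strictly increasing in $t$.*

*(b) Suppose $z_l(\gamma)>z_k(\gamma)$ and $t_l>t_k$. If (T1) holds or $\alpha_l=0$, then $v_l>v_k$ on $[\gamma,\gamma_{\max}]$.*

*(c) Suppose (T2) holds and $e_l(\gamma)>0$. There is $R>0$ such that $RD_l\ge\bar e$ on $\Gamma$ and*

$$
\varphi(\gamma')=e_l(\gamma')-\gamma'\alpha_l\sigma^2-RD_l(\gamma')
$$

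*attains its minimum over $\Gamma$ at $\gamma$.*

*Proof.* (a) Under (T1), and wherever effort is zero, $z$ does not vary with $\gamma$. There $\partial_\gamma D=t\lambda(z)$. Under (T2), where effort is positive, we differentiate $tGA(z)=c-\alpha$ and $D=(2G-1)\mu(z)$ to get

$$
\partial_\gamma z=\frac{\kappa t}{2G\chi b},\qquad\partial_\gamma D=N\,\partial_\gamma z,\qquad
N:=A\,[1+2G(\chi-1)]=A+\frac{2(\chi-1)(c-\alpha)}{t}.
$$

These expressions are positive and continuous, which proves the first claim. Away from the point where effort becomes positive, (2.1) gives $\partial_tv=2\partial_\gamma D$. Since $v$ is continuous, the second claim follows.

Under (T2), where effort is positive, (A.2) also gives

$$
\tau:=\frac{\alpha\sigma^2}{\partial_\gamma z}=\frac{2\alpha(c-\alpha)\sigma^2\chi(z)}{\kappa t^2\mu(z)}\le\frac1{2\bar G+1}.\tag{A.3}
$$

In particular, $\partial_\alpha v=2(\alpha\sigma^2-\partial_\gamma z)<0$ there.

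(b) Under (T1), variances do not depend on the type, and the claim is clear if $\alpha_l\ge\alpha_k$. Let $\alpha_l<\alpha_k$. From $t_lA(z_l)=c-\alpha_l$ and $t_kA(z_l)<c-\alpha_k$ we get $t_l/t_k>1+(\alpha_k-\alpha_l)/(c-\alpha_k)$. Hence, by (A.2),

$$
v_l-v_k>2(\alpha_k-\alpha_l)\Big(\frac{t_0^2\lambda}{c-\alpha_k}-\alpha_k\sigma^2\Big)\ge0 .
$$

Under (T2) with $\alpha_l=0$, every type $\gamma'\ge\gamma$ has positive effort at retention $t_l$, whatever the discount. Writing $v$ as a function of $(\alpha,t)$, we obtain $v(0,t_l)\ge v(\alpha_k,t_l)>v(\alpha_k,t_k)$.

(c) The types with positive effort under $l$ form an upper interval of $\Gamma$. On it, define $\mathcal R=(1-\tau)/N$, and regard $\tau$ and $N$ as functions of $z$. Since $\chi$ is nonincreasing, $\tau'\le b\tau$ and $N'\le-\chi bA$. Also $N\le2\bar G\chi A$. By (A.3),

$$
(\log\mathcal R)'\ge-\frac{b\tau}{1-\tau}+\frac{b}{2\bar G}\ge0 .
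$$

So $\mathcal R$ is nondecreasing in the type. Let $R$ be its value at $\gamma$. Then $\varphi'=(\mathcal R-R)\,\partial_\gamma D_l$ where effort is positive, and $\varphi'<0$ where effort is zero. Thus $\gamma$ minimizes $\varphi$.

Finally, $R\ge1/(4\bar G\chi(0)A(z_l(\gamma)))$. For every $\gamma'$ we have $A(z_l(\gamma))\le\bar GA(z_l(\gamma'))$. This follows from monotonicity if $\gamma'\le\gamma$, and from the first-order condition if $\gamma'>\gamma$. Since $A(z_l(\gamma'))\le b(0)\mu(z_l(\gamma'))\le b(0)D_l(\gamma')$, we get $RD_l(\gamma')\ge\bar e$. ∎

The next lemma is used to keep premiums nonnegative.

**Lemma A.2.** *If $y\le Y$, $p_l=0$, $\alpha_l>0$ and $e_l(\gamma,y)>\bar e$, then $V_l(\gamma,y)<V_0(\gamma,y)$.*

*Proof.* Let $g(e)$ be the objective defining $V_l$, without the term $\gamma\alpha_l^2\sigma^2/2$. With $e_0$ the outside effort,

$$
V_0-V_l+\tfrac12\gamma\alpha_l^2\sigma^2\ \ge\ \alpha_le_0+g(e_0)-g(e_l).
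$$

If $e_0\ge\bar e/2$, the right side is at least $\alpha_l\bar e/2$. Otherwise, since $g$ decreases on $[0,e_l]$ and $g''\ge t_0\mu''$, it is at least

$$
g(\bar e/2)-g(\bar e)\ge\tfrac18t_0\bar e^{\,2}\min_{[0,Y+\bar e]}\mu''.
$$

By (A.1), both bounds exceed $\gamma\alpha_l^2\sigma^2/2$. ∎

### A.2. The Family of All Latent Contracts

A *target* is a menu $\mathscr C$ and a number $m^*\ge0$ with $y^*:=xm^*\le Y$ such that, at $y^*$:

- almost every type has a unique optimal option $k(\gamma)\in\mathscr C_0$;
- the outside option is optimal for some type $\gamma_0$.

A target need not be an equilibrium. Write

$$
V^*=\min_{k\in\mathscr C_0}V_k(\cdot,y^*),\qquad e^*(\gamma)=e_{k(\gamma)}(\gamma,y^*),\qquad\xi=\Big|\int e^*d\pi-m^*\Big|.
$$

Let $\bar\alpha<c$ be the largest discount in $\mathscr C_0$. Let $\bar P$ exceed $P$ and all premiums in $\mathscr C$. Define the compact set

$$
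\mathscr D=\big\{l\in[0,\bar P]\times[0,\bar\alpha]\times[t_0,1]:\ V_l(\cdot,y^*)\ge V^*\text{ on }\Gamma\big\}\supset\mathscr C_0 .
$$

**Lemma A.3.** *Let $\gamma$ be an interior point of $\Gamma$ with a unique optimal option $k=k(\gamma)$, and let $y>y^*$. Every minimizer $l$ of $V_l(\gamma,y)$ over $\mathscr D$ satisfies $e_l(\gamma,y)\le e_k(\gamma,y)\le e^*(\gamma)$.*

*Proof.* Only the first inequality needs proof. Suppose that $z:=z_l(\gamma,y)>z_k(\gamma,y)$. Then, at all spillovers in $[y^*,y]$, type $\gamma$ has positive effort under $l$, with the same protection $z$ and the same $u_l=c-\alpha_l$.

For this type, $V_l-V_k$ is nonnegative at $y^*$ and nonpositive at $y$. Hence $\int_{y^*}^y(u_l-u_k)\ge0$. Since $u_k$ is nonincreasing in the spillover, $u_l\ge u_k(\gamma,y)$. Together with $z>z_k(\gamma,y)$ and $u=tGA(z)$, this forces $t_l>t_k\ge t_0$. Also $p_l\le P<\bar P$.

We now perturb $l$ within $\mathscr D$ so as to lower $V_l(\gamma,y)$. Quantities are evaluated at $y^*$ unless stated otherwise. First-order expansions are uniform in the type because $V$ is $C^1$.

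**Case 1: (T1) holds or $\alpha_l=0$.** By Lemma A.1(b), $V_l-V_k$ has positive derivative on $[\gamma,\gamma_{\max}]$. Near $\gamma$ we have $V_k=V^*\le V_l$, so $V_l-V_k$ cannot vanish at $\gamma$. It follows that $V_l>V^*$ on $[\gamma_1,\gamma_{\max}]$ for some $\gamma_1\in(\gamma_{\min},\gamma)$.

Choose $\gamma_2\in(\gamma_1,\gamma)$ and set

$$
l_s=(p_l+sD_l(\gamma_2),\ \alpha_l,\ t_l-s).
$$

The derivative of $V_{l_s}(\gamma',y^*)$ at $s=0$ is $D_l(\gamma_2)-D_l(\gamma')$. By Lemma A.1(a), it is uniformly positive for $\gamma'\le\gamma_1$. The other types have slack, so $l_s\in\mathscr D$ for small $s>0$. The derivative of $V_{l_s}(\gamma,y)$ is $D_l(\gamma_2)-D_l(\gamma)<0$. This contradicts minimality.

**Case 2: (T2) holds and $\alpha_l>0$.** Take $R$ and $\varphi$ from Lemma A.1(c) at $y^*$. Put $a=(y-y^*)/2-\varphi(\gamma)$ and

$$
l_s=(p_l+sa,\ \alpha_l-s,\ t_l-sR).
$$

By (2.1), the derivative of $V_{l_s}(\gamma',y^*)$ at $s=0$ is $a+\varphi(\gamma')\ge(y-y^*)/2$ for every $\gamma'$. At $(\gamma,y)$, protection is the same as at $(\gamma,y^*)$ and effort is smaller by $y-y^*$. The derivative there is therefore $-(y-y^*)/2$.

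It remains to check that the premium stays nonnegative when $p_l=0$. In that case $V_l(\gamma_0)\ge V^*(\gamma_0)=V_0(\gamma_0)$, so Lemma A.2 gives $e_l(\gamma_0)\le\bar e$. Hence $\varphi(\gamma)\le\varphi(\gamma_0)\le0$ and $a>0$. Thus $l_s\in\mathscr D$ for small $s>0$, again contradicting minimality. ∎

### A.3. Proof of Theorem 3.1

**Proposition A.1.** *For every target and every $\varepsilon>0$ there is a menu $\mathscr C'\supset\mathscr C$ such that each added contract $l$ has $V_l(\cdot,y^*)>V^*$ on $\Gamma$, and each equilibrium $M$ of $\mathscr C'$ satisfies*

$$
\mathbb E_M|e-e^*(\gamma)|\le\xi+3\varepsilon .
$$

*Proof.* Choose $Z$ so that all options with $\alpha\le\bar\alpha$ have $z\le\max\{y,Z\}$. Their efforts are at most $Z$ and vanish when $y\ge Z$.

For a compact set $\mathscr K$ of such options, let $E(\gamma;\mathscr K,y)$ be the largest effort among the optimal ones, and put

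$$
\Delta(\mathscr K,y)=\int\big(E(\gamma;\mathscr K,y)-e^*(\gamma)\big)^+d\pi .
$$

Limits of optimal options are optimal. By Fatou's lemma, $\Delta$ is therefore jointly upper semicontinuous, with the Hausdorff metric on $\mathscr K$.

**Step 1. A surcharge.** Let $\mathscr D_\eta$ be $\mathscr D$ with all premiums raised by $\eta>0$. We claim that

$$
\sup_{y>y^*}\Delta(\mathscr C_0\cup\mathscr D_\eta,\,y)\to0\quad\text{as }\eta\to0.\tag{A.4}
$$

It suffices to consider sequences $\eta_n\to0$ and $y_n\to y<\infty$ with $y_n>y^*$. If $y>y^*$, we use upper semicontinuity and the equality $\Delta(\mathscr D,y)=0$ from Lemma A.3.

If $y=y^*$, fix a type as in that lemma. An optimal option in $\mathscr D_{\eta_n}$ is a surcharged minimizer over $\mathscr D$. An optimal option in $\mathscr C_0$ equals $k(\gamma)$ for large $n$. In both cases effort is at most $e^*(\gamma)$. Dominated convergence proves (A.4).

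Fix $\eta$ so small that, with $\delta=\eta/c$:

- the supremum in (A.4) is less than $\varepsilon$;
- $\delta/x<\varepsilon$;
- for $|y-y^*|<\delta$, the smallest effort among the optimal options in $\mathscr C_0$ satisfies $\int(e^*-e)^+d\pi<\varepsilon$.

The last condition can be met because choices at $y^*$ are almost everywhere unique.

**Step 2. A finite net.** Take finite subsets of $\mathscr D_\eta$ converging to it in the Hausdorff metric. Where $t=t_0$, raise $t$ by a vanishing amount. This makes the contract admissible and only increases $V$.

By upper semicontinuity, and since $\Delta=0$ for $y\ge Z$, one of these finite sets $\mathscr N$ satisfies

$$
\Delta(\mathscr C_0\cup\mathscr N,\,y)<\varepsilon\quad\text{for all }y\ge y^*+\delta.\tag{A.5}
$$

Every $l\in\mathscr N$ has $V_l(\cdot,y^*)\ge V^*+\eta$. Since $0<u\le c$, no such contract is chosen when $|y-y^*|<\delta$.

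**Step 3. The backstop.** For small $h>0$, let $B=(p_B,c-h,1)$, with $p_B$ determined by

$$
\min_{\gamma\in\Gamma}\big(V_B(\gamma,y^*)-V^*(\gamma)\big)=h .
$$

As $h\to0$, effort under $B$ tends to infinity, uniformly in $\gamma$ and in $y\le y^*+\delta$. Lemma A.2, applied at $\gamma_0$, then gives $p_B>0$.

Let $\Lambda_\gamma=\mu+\gamma\lambda/2$. The total variation of $V_B(\gamma,\cdot)$ on $[0,\infty)$ is at most

$$
\min_{e\ge0}\{he+\Lambda_\gamma(e)\}-\inf\Lambda_\gamma ,
$$

which tends to zero uniformly in $\gamma$. In contrast, every option in $\mathscr C_0\cup\mathscr N$ has

$$
u\ge\underline u:=\min\{c-\bar\alpha,\ t_0A(y^*+\delta)\}>0\quad\text{on }[0,y^*+\delta].
$$

For small $h$ this has two consequences.

First, if $y\ge y^*+\delta$, each type has an option in $\mathscr C_0$ costing at most $V^*(\gamma)-\underline u\delta$. So nobody chooses $B$.

Second, if $y\le y^*-\delta$, all options other than $B$ cost at least $V^*(\gamma)+\underline u\delta$. The functions $V_B(\cdot,y^*)-V^*$ have minimum $h$ and are Lipschitz uniformly in $h$. Hence an interval of types, of length independent of $h$ and $y$, strictly prefers $B$. By (A1), its mass is bounded below. For small $h$, the effort of these types alone exceeds $m^*$, so no equilibrium has $y\le y^*-\delta$.

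Fix such an $h$, small enough also that $e_B\ge Z$ for $y\le y^*+\delta$. Set $\mathscr C'=\mathscr C\cup\mathscr N\cup\{B\}$.

**Step 4. The remaining equilibria.** Let $M$ be an equilibrium of $\mathscr C'$ with mean effort $m$. If $y\ge y^*+\delta$, then $B$ is unsold and (A.5) gives

$$
\mathbb E_M|e-e^*|=2\,\mathbb E_M(e-e^*)^++\int e^*d\pi-m\le2\varepsilon+\xi .
$$

If $|y-y^*|<\delta$, then $\mathscr N$ is unsold, and buyers of $B$ have $e\ge e^*$. By the choice of $\eta$,

$$
\mathbb E_M|e-e^*|=2\,\mathbb E_M(e^*-e)^++m-\int e^*d\pi\le3\varepsilon+\xi .\qquad∎
$$

Define the *profit of a target* as $\int\Pi_{k(\gamma)}(\gamma,y^*)\,d\pi$.

**Lemma A.4.** *Consider targets $(\mathscr C_n,m^*)$ with $\xi_n\to0$ and profits $J_n^*$. Apply Proposition A.1 with $\varepsilon_n\to0$, and let $M_n$ be any equilibrium of $\mathscr C_n'$. Then $J(M_n)-J_n^*\to0$.*

*Proof.* We have $\mathbb E_{M_n}|e-e_n^*|\to0$, and hence $y_n\to y^*$. Let $W_n$ be the minimum of $V_k(\cdot,y_n)$ over $\mathscr C_n'\cup\{0\}$. At $y^*$ this minimum equals $V_n^*$, so $|W_n-V_n^*|\le c|y_n-y^*|$.

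Wherever the concave function $W_n$ is differentiable, each optimal option has $v=2W_n'$. By (2.2),

$$
J(M_n)=\int(W_n-\gamma W_n')\,d\pi-\mathbb E_{M_n}\big[ce+\mu(e+y_n)\big].
$$

The same formula holds for $J_n^*$, with $V_n^*$, $e_n^*$ and $y^*$. Since $\mu$ is Lipschitz, the second terms differ by $o(1)$.

The functions $W_n$ and $V_n^*$ are concave, uniformly bounded and uniformly Lipschitz. Every subsequence therefore has a further subsequence along which both converge uniformly to the same concave function. Their derivatives then converge to a common limit outside a countable set, which is $\pi$-null. So the first terms also differ by $o(1)$. ∎

In Theorem 3.1, $J(M^*)\ge0$ gives $y^*\le Y$. Thus $(\mathscr C,m^*)$ is a target with $\xi=0$ and profit $J(M^*)$. The theorem follows from Proposition A.1 and from Lemma A.4 applied to the constant sequence of targets. ∎

### A.4. Proof of Theorem 3.2

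Let $M=(m^*,q)$ be an equilibrium of a menu $\mathscr C$ with $J(M)>0$, so that $y^*\le Y$. By Lemma A.4, it suffices to construct targets at $m^*$ with $\xi\to0$ and profits at least $J(M)-o(1)$. Fix $\varepsilon>0$. All quantities below are evaluated at $y^*$.

**Step 1. A deterministic assignment.** Divide $\Gamma$ into short intervals. Since $\pi$ is atomless, we can split each interval $I$ into subintervals of masses $\int_Iq^k\,d\pi$ and assign option $k$ to the corresponding subinterval.

As the mesh tends to zero, the indicator of being assigned $k$ converges weak-$*$ in $L^\infty(\pi)$ to $q^k$. Indeed, convergence holds against continuous functions, and these are dense in $L^1(\pi)$.

We thus obtain consecutive intervals $I_1,\dots,I_n$ and options $k_1,\dots,k_n\in\mathscr C_0$ with two properties. The assigned option is optimal outside a set of mass $\varepsilon$. The mean effort and profit of the assignment are within $\varepsilon$ of $m^*$ and $J(M)$.

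**Step 2. Strict sorting.** Put $\psi_0=0$ and $\psi_j=a_j-s_jD_{k_j}$. By Lemma A.1(a), we can choose $s_j>0$ successively so large that $\psi_j-\psi_{j-1}$ is strictly decreasing. Choose $a_j$ so that this difference vanishes at the left endpoint of $I_j$. For large $s_j$ we have $a_j>0$. On the interior of $I_j$, the function $\psi_j$ is then strictly smaller than every other $\psi_i$, including $\psi_0$.

For small $s>0$, offer the $n$ admissible contracts

$$
(p_{k_j}+sa_j,\ \alpha_{k_j},\ t_{k_j}-ss_j).
$$

Their costs are $V_{k_j}+s\psi_j+o(s)$. An interior type of $I_j$ for whom $k_j$ was optimal strictly prefers the $j$th contract once $s$ is small. So we can fix $s$ such that all types outside a set of mass less than $2\varepsilon$ strictly prefer their assigned contract.

Efforts and profits are bounded independently of $\varepsilon$. For small $s$, mean effort and profit are therefore within $O(\varepsilon)$ of $m^*$ and $J(M)$.

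**Step 3. Removing ties.** The variance $v$ is strictly increasing in $t$. Given another option, the sets of types on which the two variances agree are therefore disjoint for different values of $t$. Only countably many of these sets have positive mass.

By arbitrarily small successive reductions of the retentions, we can thus ensure that any two options, including the outside one, have different variances almost everywhere. The estimates of Step 2 are preserved.

Ties are now $\pi$-null for every choice of premiums. Indeed, the derivative $(v_k-v_l)/2$ of $V_k-V_l$ vanishes at every non-isolated zero of that function, and the isolated zeros are countable.

**Step 4. A type without rent.** Raise all premiums by $\min_\gamma(V_0-\min_kV_k)\ge0$, where the inner minimum includes the outside option. The outside option is now optimal for some type. By Step 3, choices change only on a null set, so profit does not decrease.

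This is the required target. Letting $\varepsilon\to0$ gives $\mathcal V^{\rm worst}\ge J(M)$. Since $\mathcal V^{\rm worst}\ge0$, the theorem follows. ∎

### A.5. Proof of Theorem 4.1

**Step 1. The economy.** Fix $\vartheta\in(1/(1+x),1)$ and define $\ell$ by $2\ell(1-t_0^2)=\vartheta^2$. Let $\iota>0$ be small, and put $\lambda=\iota\ell\le1$.

Let $A(z)=1+\iota(1-z)$ on $[0,1]$. Extend it to a positive $C^2$ function with $A'<0$ and $\int_0^\infty A\le4$. Set $\mu(z)=\int_z^\infty A$ and $\sigma_1=4/\iota$.

Then $P\le5$. Any option that is optimal for some type at some spillover has $v\le10$, and hence $\alpha\le\iota$ when $\sigma\ge\sigma_1$.

The function $C(z)=z+\mu(z)$ is minimized at $1$, and $C(z)-C(1)=\iota(1-z)^2/2$ on $[0,1]$. Let $r=V_0-\min_kV_k\ge0$ be the agent's rent. By (2.2), an optimal option yields

$$
\Pi_k=\tfrac12\gamma(\lambda-v_k)-\Big(C(z_k)-\min_{z\ge y}C(z)\Big)-r(\gamma).\tag{A.6}
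$$

In particular, if $e_k=0$ and $y\le1$, then

$$
\Pi_k\le\tfrac\iota2\big(\vartheta^2-(1-y)^2\big).\tag{A.7}
$$

**Step 2. A profitable equilibrium.** Fix $t\in(t_0,1)$ and $q\in(0,1)$, and put

$$
y_q=\frac{x(1-q)}{1+x(1-q)}.
$$

For small $\iota$, a contract $(p,0,t)$ induces zero effort. Price it so that type $2-q$ is indifferent at $y_q$. Higher types buy it, and lower types stay out with effort $1-y_q$. This is an equilibrium. By (A.6), its profit is

$$
\tfrac{q\iota}2\big[(2-q)\ell(1-t^2)-(1-y_q)^2\big].
$$

As $q\to0$ and $t\to t_0$, the bracket tends to $\vartheta^2-(1+x)^{-2}>0$. Hence $\mathcal V^{\rm best}\ge a\iota$ for some $a>0$ that does not depend on $\sigma$ or on small $\iota$.

**Step 3. A loss-making equilibrium.** Let a menu have an equilibrium with spillover $y$ and profit above $\varepsilon a\iota$. By (A.6), $\int r\,d\pi\le\lambda$. The rent is $5$-Lipschitz in $\gamma$, so $\max r=O(\sqrt\iota)$, uniformly over menus and over $\sigma\ge\sigma_1$.

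Some type buys a contract $k$ with $\Pi_k>\varepsilon a\iota$. By (A.6), $v_k<\lambda$ and $1-t_k>d:=\varepsilon a/(2\ell)$. For small $\iota$ we have $t_k(1+\iota)<1-\iota$, so $k$ induces zero effort at every spillover. Then (A.7) gives $y>1-\vartheta$. The function $V_k-V_0$ is nonpositive at the buyer's type and has slope at most $\lambda/2$ in absolute value. So $V_k(\cdot,y)\le V_0(\cdot,y)+\lambda$ on $\Gamma$.

Suppose that at spillover $0$ some type $\gamma$ has an optimal option $l$ with positive effort. Then $\alpha_l\le\iota$ and $t_l(1+\iota)>1-\iota$, so $t_l\ge1-2\iota$. By (2.1), for small $\iota$ we have $u_l\ge u_k$ at all spillovers, and $u_l-u_k\ge d-3\iota\ge d/2$ on $[0,1]$. Therefore

$$
V_l(\gamma,0)-V_k(\gamma,0)=V_l(\gamma,y)-V_k(\gamma,y)+\int_0^y(u_l-u_k)\ \ge\ -\max r-\lambda+\tfrac12(1-\vartheta)d .
$$

This is positive for small $\iota$, contradicting the optimality of $l$.

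Hence all optimal options at spillover $0$ have zero effort, and $m=0$ is an equilibrium. By (A.7), its profit is at most $\iota(\vartheta^2-1)/2<0$. ∎

### A.6. Proof of Theorem 5.1

Put $\rho=x/(1+x)$, so that $1/\rho=1+1/x$. For an option $k$, let

$$
\zeta_k=\log\frac{t_k+e^Lt_k^2}{1-\alpha_k}.
$$

Since $\gamma\in[1,2]$, the first-order condition gives

$$
e_k=(\zeta_k-y)^++O(1),\qquad V_k=p_k+(1-\alpha_k)(\zeta_k-y)^++O(1),\tag{A.8}
$$

with both error terms in $[0,2]$. Also $L\le\zeta_0\le L+1$. We write $y=Ls$.

**Step 1. The best-equilibrium value.** By (2.2) and (A.8), $\mathcal V^{\rm best}\le L+3$. For large $L$, the contract $(L-3,\,0,\,2e^{-L})$ induces zero effort and is bought by everyone at $m=0$. It earns at least $L-4$. Thus both $\mathcal V_1^{\rm best}/L$ and $\mathcal V^{\rm best}/L$ tend to $1$.

**Step 2. Lower bound.** Fix $0<\delta<(1-\rho)/K$. For $j=1,\dots,K$, offer the contract with

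$$
\alpha_j=0,\qquad\zeta_j=\rho^jL,\qquad p_j=(1-\rho^j-j\delta)L .
$$

These contracts are admissible for large $L$. By (A.8), for $j=0,\dots,K$,

$$
V_j/L=1-s-j\delta+(s-\rho^j)^++O(1/L).
$$

For large $L$, an option $j<K$ is thus chosen only if $s>\rho^{j+1}+\delta/2$. Whenever this inequality holds, including for $j=K$, effort under $j$ is less than $Ls/x=m$.

If any option $j<K$ were chosen in an equilibrium, the inequality would hold for every chosen option. All efforts would then be less than $m$, which is impossible. So everyone buys contract $K$, and profit is at least $p_K-1$. Letting $\delta\to0$ gives

$$
\liminf_{L\to\infty}\mathcal V_K^{\rm worst}/L\ge1-\rho^K .
$$

**Step 3. Upper bound.** Take any sequence $L\to\infty$ and any menus with at most $K$ contracts. Contracts with premium above $L+3$ are never chosen, so we discard them. We pad each menu to $K$ entries with copies of the outside option.

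The functions

$$
s\mapsto\big(p_j+(1-\alpha_j)(\zeta_j-Ls)^+\big)/L
$$

are nonincreasing and $1$-Lipschitz. They are uniformly bounded, because $(1-\alpha_j)\zeta_j\le L+2$. Pass to a subsequence along which:

- they converge locally uniformly to functions $W_j$;
- $\zeta_j^+/L\to\omega_j\in[0,\infty]$;
- $x\hat m/L\to\hat s\in[0,\infty]$, where $\hat m$ is the equilibrium of Lemma 2.1.

Then $W_j$ is constant on $(\omega_j,\infty)$, $\omega_0=1$, and $W_0(s)=(1-s)^+$. Put $W=\min_jW_j$. By (2.2), the limit superior of $J/L$ at the equilibria $\hat m$ is at most $W(\hat s)-\hat s/x$. This is nonpositive if $\hat s\ge\rho$, so assume $\hat s<\rho$.

Let $s\in(\hat s,\rho)$. By Lemma 2.1, for large $L$ some type has an optimal option at spillover $Ls$ with effort below $Ls/x$. In the limit, some $j$ satisfies

$$
W_j(s)=W(s),\qquad\rho\,\omega_j\le s.\tag{A.9}
$$

Since $s<\rho$, this index is not $0$. For almost every $s$, the derivative $W'(s)$ equals $W_j'(s)$ for every minimizing $j$. Hence $W'=0$ almost everywhere on $(\hat s,\rho)$ outside the intervals $[\rho\omega_j,\omega_j]$ with $j\ge1$ and $\omega_j<\infty$.

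Letting $s\downarrow\hat s$ in (A.9) shows that one of these intervals has $\rho\omega_j\le\hat s$. It meets $(\hat s,\rho)$ in length at most $\hat s/\rho-\hat s=\hat s/x$.

The remaining intervals have total $ds/s$-measure at most $(K-1)\log(1/\rho)$. Among subsets of $(0,\rho)$ with this bound, the interval $(\rho^K,\rho)$ has the greatest length. Since $|W'|\le1$,

$$
W(\hat s)-\frac{\hat s}x\ \le\ W(\rho)+\rho-\rho^K\ \le\ 1-\rho^K .
$$

Together with Steps 1 and 2, this proves the theorem. ∎
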